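# When is the Mahler measure the exact density constant? The Dubbini–Monge conjecture and left invertibility of quantized linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the quantized system $x^+=ax+u$, $y=\lfloor x\rfloor$, the gap between left invertibility and left D-invertibility is controlled by a constant $\epsilon(a)$. This is the infimum of the $\epsilon$ for which the vectors $(t,ta,\dots,ta^n)$, $t\in\mathbb R$, are $\epsilon$-dense modulo $1$ for every $n$. For algebraic $a$, Dubbini and Monge proved $\epsilon(a)\ge 1/\mathfrak M(a)$, where $\mathfrak M$ is the Mahler measure, and conjectured equality.

We determine exactly when the conjecture holds. For real algebraic $a\neq0$, equality holds if and only if the conjugates of $a$ all lie in $|z|\le1$ or all lie in $|z|\ge1$. It therefore fails for every Salem number, every irrational Pisot number and every real unit other than $\pm1$. The classification extends to all real polynomials with nonzero constant term. The proof shows that a covering of minimal volume satisfies the Fourier condition for a tiling, and then classifies the polynomials satisfying that condition.

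We also compute $\epsilon$ for reciprocal polynomials whose middle coefficient is at least twice the sum of the moduli of the others. Finally, for $|a|>1$ and $\epsilon(a)$ below an explicit bound, we show that $\epsilon(a)$ gives the exact threshold for inverting a binary input when the quantizer may use a periodic offset.

## 1. Introduction

A system is left invertible when its outputs determine its inputs. For linear systems with exact outputs this is a question of linear algebra [11]. When the outputs are quantized and the inputs come from a finite alphabet, it becomes a question of arithmetic.

Dubbini, Monge and Bicchi [5] showed this in dimension $1$. They compare uniform left invertibility (ULI) with a stronger property, uniform left D-invertibility (ULDI), which amounts to a single inequality. The two agree when the gain $a$ is transcendental. Dubbini, Piccoli and Bicchi [6] extended this to matrices with algebraically independent entries. For algebraic $a$, the difference between the two notions is bounded in [5] by a constant $\epsilon(a)$, which measures the failure of Kronecker's density theorem for the powers of $a$.

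Dubbini and Monge [4] studied this constant in its own right. For $a$ of degree $d$ they proved
$$\frac1{\mathfrak M(a)}\ \le\ \epsilon(a)\ \le\ \frac{2^{\lfloor d/2\rfloor}}{\mathfrak M(a)}.\tag{1}$$
They conjectured that the lower bound is the true value, for algebraic numbers and more generally for primitive integer polynomials [4, Conjecture 1]. Their evidence was computational, supported by the role of $\log\mathfrak M$ as the entropy of an algebraic dynamical system. To our knowledge the conjecture has not been decided in the literature.

The purpose of this paper is to decide it for every polynomial. The main result (Theorem 2) says that equality holds if and only if the unit circle does not separate the roots. The "if" part is essentially contained in [4, §3.1], and for rational $a$ in [5]. The new statement is that there are no other cases. Roots on the unit circle are allowed, and neither irreducibility nor integrality is required.

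Four further results complete the picture.

- In bounded degree the failure is uniform, provided there is a root in each of two fixed annuli on opposite sides of the circle (Corollary 1).
- For square integer matrix polynomials, which correspond to several outputs, equality forces each irreducible factor of the determinant to have its roots on one side (Theorem 3).
- For reciprocal polynomials with a dominant middle coefficient, $1/\epsilon$ is the harmonic mean of the modulus on the unit circle. The conjecture predicts the geometric mean (Theorem 4).
- For $|a|>1$ and sufficiently small $\epsilon(a)$, the constant is the exact relative gap between ULI and ULDI for binary inputs and the best periodic quantizer offset (Theorem 5).

The main proof has two steps. The lower bound in (1) is a volume bound for a covering by cubes. Using a large deviation estimate, we show that if it is attained, then the cube must project to the uniform measure on every torus involved. This is the familiar Fourier condition for a multiple lattice tiling [10]. A doubly stochastic Markov chain then shows that the condition forces a triangular structure. The conclusion is analogous to Hajós's theorem on lattice tilings by cubes [8], although that theorem is not used.

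Section 2 states the problem and Section 3 collects the background. Section 4 contains the results and their proofs. Section 5 gives examples, Section 6 the conclusions, and Section 7 a list of notations.

## 2. Statement of the problem

We consider the system
$$x(k+1)=ax(k)+u(k),\qquad y(k)=\lfloor x(k)+\theta(k)\rfloor .\tag{2}$$
The inputs belong to a finite set $\mathcal U\subset\mathbb R$ with at least two elements. The sequence $\theta$ is a known offset of the quantizer. The case $\theta=0$ is the system of [5].

**Definition 1.** System (2) is *uniformly left invertible* (ULI) if there are $l,N$ such that, for any two trajectories and every $m>l$,
$$u(m)\ne u'(m)\quad\Longrightarrow\quad y(k)\neq y'(k)\ \text{ for some } m\le k\le m+N.\qquad\diamondsuit$$

Let $v$ be the least distance between two elements of $\mathcal U$. If $v\ge|a|+1$, different inputs at time $m$ force the states to be at distance at least $1$ at time $m$ or at time $m+1$. The system is then ULI for every offset. This inequality is the ULDI condition of [5]. Below it, the following constant enters. We write $\|\cdot\|$ for the distance to the nearest integer.

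**Definition 2.** For real $a\ne0$, $\epsilon(a)$ is the infimum of the $\epsilon>0$ such that, for every $n$ and all $\zeta_0,\dots,\zeta_{n-1}\in\mathbb R$, some $t\in\mathbb R$ satisfies
$$\|ta^k-\zeta_k\|\le\epsilon/2\qquad(0\le k<n).\qquad\diamondsuit$$

**Problem 1.** Determine all algebraic $a$ for which $\epsilon(a)=1/\mathfrak M(a)$, and determine whether $\epsilon(a)$ measures the gap between ULI and ULDI exactly. $\diamondsuit$

## 3. Mathematical background

**Definition 3.** The *Mahler measure* of $f=f_0+\dots+f_dX^d=f_d\prod_i(X-\alpha_i)$ is
$$\mathfrak M(f)=|f_d|\prod_i\max(1,|\alpha_i|)=\exp\Big(\frac1{2\pi}\int_0^{2\pi}\log|f(e^{i\vartheta})|\,d\vartheta\Big).$$
We call $f$ *one-sided* if its roots all lie in $|z|\le1$ or all lie in $|z|\ge1$. For algebraic $a$, $\mathfrak M(a)$ is the measure of its primitive minimal polynomial in $\mathbb Z[X]$. $\diamondsuit$

**Remark 1.** Suppose $f_0f_d\ne0$. Since $|f_0|=|f_d|\prod_i|\alpha_i|$, we have $\max(|f_0|,|f_d|)\le\mathfrak M(f)$, with equality if and only if $f$ is one-sided. $\diamondsuit$

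The first step of the proof works equally well for matrices. Let $F=\sum_{j=0}^dF_jX^j$ have real $p\times p$ coefficients, with $d\ge1$ and $\det F\not\equiv0$. Put $\mathfrak M(F)=\mathfrak M(\det F)$ and define
$$T_n:(\mathbb R^p)^{n+d}\to(\mathbb R^p)^n,\qquad (T_ne)_k=\sum_{j=0}^dF_je_{k+j}\quad(0\le k<n).$$
Identify $(\mathbb R^p)^n$ with the row vectors $q\in\mathbb R[X]^p$ of degree less than $n$. The transpose of $T_n$ is then $q\mapsto qF$. This map is injective, so $T_n$ is onto.

**Definition 4.** We say that $F$ *covers* if, for every $n\geq 1$,
$$T_n\big[-\tfrac12,\tfrac12\big]^{p(n+d)}+\mathbb Z^{pn}=\mathbb R^{pn}.$$
We let $\epsilon(F)$ be the infimum of the $\epsilon>0$ such that $\epsilon F$ covers. $\diamondsuit$

Covering is preserved when $\epsilon$ increases. By compactness of the cube, the infimum is attained whenever it is finite.

The next lemma is the reduction used in [4, 5].

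**Lemma 1.** *If $a\ne0$ is real algebraic with primitive minimal polynomial $f$, then $\epsilon(a)=\epsilon(f)$.*

*Proof.* Let $d=\deg f$. By Gauss's lemma, the integer relations among $1,a,\dots,a^{n+d-1}$ are the multiples of $f$ by integer polynomials of degree less than $n$. By Kronecker's theorem [3, Ch. III], the closure of $\mathbb R(1,a,\dots,a^{n+d-1})+\mathbb Z^{n+d}$ is therefore $\{x:T_nx\in\mathbb Z^n\}$.

A vector $\zeta$ is within sup-distance $\epsilon/2$ of this set if and only if $T_n\zeta\in T_n[-\epsilon/2,\epsilon/2]^{n+d}+\mathbb Z^n$. Since $T_n$ is onto, the two infima coincide. $\diamondsuit$

By the same reduction [4, §3], the conjecture of Dubbini and Monge says that $\epsilon(f)=1/\mathfrak M(f)$ for every primitive $f\in\mathbb Z[X]$ with $f(0)\ne0$.

We need one half of Szegő's limit theorem [7]. We include a proof that allows zeros on the unit circle.

**Lemma 2.** *Let $D_n=\det(T_nT_n^{\top})^{1/2}$. Then $\limsup_n\frac1n\log D_n\le\log\mathfrak M(F)$.*

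*Proof.* Let $C$ be the square matrix on $(\mathbb R^p)^{n+d}$ defined by the same formula as $T_n$, with indices read modulo $n+d$. It is unitarily equivalent to the block diagonal matrix with blocks $F(\omega)$, where $\omega^{n+d}=1$.

Fix $\delta>0$. The matrix $T_nT_n^\top+\delta I$ is a principal submatrix of $CC^\top+\delta I$. Its Schur complement has size $pd$ and is at least $\delta I$. Hence
$$D_n^2\le\delta^{-pd}\prod_{\omega^{n+d}=1}\det\big(F(\omega)F(\omega)^*+\delta I\big).$$
Passing to the limit in the Riemann sums gives
$$\limsup_n\frac2n\log D_n\le\frac1{2\pi}\int_0^{2\pi}\log\det\big(F(e^{i\vartheta})F(e^{i\vartheta})^*+\delta I\big)\,d\vartheta .$$
As $\delta\downarrow0$, the right side decreases to $2\log\mathfrak M(F)$. $\diamondsuit$

**Lemma 3** (Hoeffding [9]). *Let $\xi_0,\dots,\xi_{m-1}$ be random variables in $[-1,1]$ with common mean $\mu$. Suppose that, within each residue class of indices modulo $L$, the variables are independent. Then, for $\sigma\ge0$,*
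$$\mathbb P\Big(\Big|\frac1m\sum_k\xi_k-\mu\Big|\ge\sigma\Big)\le2\exp\Big(-\frac{m\sigma^2}{2L}\Big).$$

*Proof.* Hoeffding's lemma gives $\mathbb E\exp(\lambda(\xi_k-\mu))\le\exp(\lambda^2/2)$. Hölder's inequality over the $L$ classes then gives $\mathbb E\exp\big(\lambda\sum_k(\xi_k-\mu)\big)\le\exp(mL\lambda^2/2)$. Apply Markov's inequality with $\lambda=\pm\sigma/L$. $\diamondsuit$

## 4. The density constant: a tiling approach

### 4.1. Coverings of minimal volume

For a row vector $r\in\mathbb R[X]^p$ put
$$\gamma(r)=\prod_c\frac{\sin\pi c}{\pi c},$$
where $c$ runs, with repetitions, over the nonzero scalar coefficients of $r$. If the $e_j$ are independent and uniform in $[-\frac12,\frac12]^p$, then
$$\mathbb E\exp\Big(2\pi i\sum_jr_je_j\Big)=\gamma(r).\tag{3}$$
Note that $\gamma(r)=0$ if and only if some coefficient of $r$ is a nonzero integer.

The following inequality sharpens the volume bound.

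**Proposition 1.** *Suppose that $F$ covers. Then, for every nonzero row vector $q\in\mathbb Z[X]^p$,*
$$\log\mathfrak M(F)\ \ge\ \frac{\gamma(qF)^2}{2\,(1+\deg qF)}.\tag{4}$$

*Proof.* Put $r=qF$, $L=1+\deg r$ and $s=\deg q$. Let $n$ be large, and put $m=n-s$ and $\delta=n^{-1/3}$. For $y\in(\mathbb R^p)^n$ define
$$\xi_k(y)=\cos\Big(2\pi\sum_jq_jy_{k+j}\Big)\quad(0\le k<m),\qquad \Xi(y)=\frac1m\sum_k\xi_k(y).$$
These functions are $\mathbb Z^{pn}$-periodic, and
$$\xi_k(T_ne)=\cos\Big(2\pi\sum_jr_je_{k+j}\Big).\tag{5}$$
We estimate from both sides the volume of
$$E'=\Big\{e\in\big[-\tfrac12-\tfrac1n,\tfrac12+\tfrac1n\big]^{p(n+d)}:\ |\Xi(T_ne)|\le\delta\Big\}.$$

*Lower bound.* Let $y$ be uniform in $[0,1)^{pn}$. Each $\xi_k(y)$ has mean zero, and $\xi_k,\xi_{k'}$ are independent when $|k-k'|>s$. Thus $\Xi(y)$ has variance at most $(2s+1)/m$. By Chebyshev's inequality, the set $Y=\{y\in[0,1)^{pn}:|\Xi(y)|\le\delta\}$ has volume at least $1/2$ for large $n$.

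Let $E=E'\cap[-\frac12,\frac12]^{p(n+d)}$. Since $F$ covers and $\Xi$ is periodic, $Y\subset T_nE+\mathbb Z^{pn}$. Hence $\operatorname{vol}(T_nE)\ge1/2$.

The kernel $K$ of $T_n$ has dimension $pd$, and $T_n$ multiplies volumes in $K^\perp$ by $D_n$. So the orthogonal projection of $E$ to $K^\perp$ has volume at least $1/(2D_n)$. The set $E'$ contains the sum of $E$ and the Euclidean ball of radius $1/n$ in $K$. By Fubini's theorem,
$$\operatorname{vol}(E')\ge\frac{\kappa\, n^{-pd}}{D_n},\tag{6}$$
where $\kappa>0$ does not depend on $n$.

*Upper bound.* Let $e$ be uniform in the cube of side $1+2/n$ appearing in $E'$. By (3) and (5), the variables $\xi_k(T_ne)$ have mean $\gamma_n=\gamma((1+2/n)r)$. Those with indices in one class modulo $L$ depend on disjoint sets of coordinates. Lemma 3 gives
$$\operatorname{vol}(E')\le2\Big(1+\frac2n\Big)^{p(n+d)}\exp\Big(-\frac{m\,(|\gamma_n|-\delta)_+^2}{2L}\Big).\tag{7}$$

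As $n\to\infty$, the factor $(1+2/n)^{p(n+d)}$ stays bounded, $m/n\to1$, $\delta\to0$ and $\gamma_n\to\gamma(r)$. Comparing (6) and (7), we obtain
$$\liminf_n\frac1n\log D_n\ge\frac{\gamma(r)^2}{2L}.$$
Lemma 2 completes the proof. $\diamondsuit$

**Theorem 1.** *Let $F$ be a real $p\times p$ matrix polynomial with $\det F\not\equiv0$. Then $\epsilon(F)\ge\mathfrak M(F)^{-1/p}$. Equality holds if and only if, for every nonzero $q\in\mathbb Z[X]^p$, some coefficient of $qF$ is a nonzero integer multiple of $\mathfrak M(F)^{1/p}$.*

*Proof.* We have $\mathfrak M(\epsilon F)=\epsilon^p\mathfrak M(F)$, so the inequality follows from (4). For the equality case, rescale so that $\mathfrak M(F)=1$. We must show that $F$ covers if and only if $\gamma(qF)=0$ for all $q\ne0$.

Necessity follows from (4). Conversely, push the uniform measure on the unit cube to $\mathbb R^{pn}/\mathbb Z^{pn}$ by $T_n$. By (3), the Fourier coefficients of the image are the numbers $\gamma(qF)$ with $\deg q<n$. If they vanish for $q\neq0$, the image is Haar measure. The image of the cube is then compact and of full measure, so it is the whole torus. $\diamondsuit$

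### 4.2. One output

If the first or last coefficient of $\phi\in\mathbb R[X]$ is a nonzero integer, then $q\phi$ has a nonzero integer coefficient for every nonzero $q\in\mathbb Z[X]$. The next proposition shows that this is the only way to satisfy the Fourier condition when $p=1$.

**Proposition 2.** *Let $\phi=\phi_0+\dots+\phi_dX^d\in\mathbb R[X]$, with $d\geq1$ and $\phi_0,\phi_d\notin\mathbb Z$. Then there is a nonzero $q\in\mathbb Z[X]$ such that $\gamma(q\phi)\ne0$.*

*Proof.* Let $G$ be the subgroup of $\mathbb R/\mathbb Z$ generated by the coefficients of $\phi$. A finitely generated abelian group is residually finite, so $G$ has a finite quotient in which $\phi_0$ and $\phi_d$ are both nonzero. The characters of this quotient that are trivial on $\phi_0$ form a proper subgroup, and the same is true for $\phi_d$. No group is the union of two proper subgroups. Hence $G$ has a character $\chi$ of some finite order $N$ such that the numbers $\omega_j=\chi(\phi_j)$ satisfy
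$$\omega_0\ne1,\qquad\omega_d\neq1 .$$

Consider the state space $(\mathbb Z/N\mathbb Z)^d$. For each $s_0\in\mathbb Z/N\mathbb Z$, give the transition
$$(s_1,\dots,s_d)\longrightarrow(s_0,\dots,s_{d-1})$$
the nonnegative weight
$$\frac1N\Big(1-\operatorname{Re}\prod_{j=0}^d\omega_j^{s_j}\Big).\tag{8}$$
Summing over $s_0$ gives $1$, because $\omega_0\ne1$. Summing over $s_d$ gives $1$, because $\omega_d\neq1$. The weights therefore define a doubly stochastic Markov chain.

The uniform distribution is stationary for this chain, so no state is transient. In particular there is a path of some length $n\geq1$ from the zero state to itself, all of whose transitions have positive weight.

Let $q_0,\dots,q_{n-1}\in\{0,\dots,N-1\}$ be the successive values of $s_0$ along the path. Put $q_k=0$ for all other $k$, and $q=\sum_kq_kX^k$. Positivity of (8) says that
$$\chi\Big(\sum_{j=0}^d\phi_jq_{k-j}\Big)\ne1\qquad(0\le k<n).$$
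So none of the first $n$ coefficients of $q\phi$ is an integer, and in particular $q\ne0$. The path ends in the zero state, so $q_k=0$ for $k\ge n-d$. All remaining coefficients of $q\phi$ therefore vanish. Hence $\gamma(q\phi)\neq0$. $\diamondsuit$

We can now prove the main result.

**Theorem 2.** *Let $f\in\mathbb R[X]$ be nonconstant, with $f(0)\ne0$. Then*
$$\epsilon(f)=\frac1{\mathfrak M(f)}\ \text{ if $f$ is one-sided},\qquad \epsilon(f)>\frac1{\mathfrak M(f)}\ \text{ otherwise}.$$
*In particular, a real algebraic number $a\neq0$ satisfies $\epsilon(a)=1/\mathfrak M(a)$ if and only if its conjugates all lie in $|z|\le1$ or all lie in $|z|\ge1$.*

*Proof.* Put $\phi=f/\mathfrak M(f)$ and $d=\deg f$.

If $f$ is one-sided, Remark 1 shows that $\phi_0=\pm1$ or $\phi_d=\pm1$. For every nonzero $q\in\mathbb Z[X]$, the lowest or the highest nonzero coefficient of $q\phi$ is then an integer. Theorem 1 gives equality.

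If $f$ is not one-sided, Remark 1 gives $0<|\phi_0|,|\phi_d|<1$. Proposition 2 provides a nonzero $q$ such that $q\phi$ has no nonzero integer coefficient. Theorem 1 gives strict inequality.

The last assertion follows from Lemma 1. $\diamondsuit$

The failure does not disappear when the Mahler measure is large.

**Corollary 1.** *For $d\ge2$ and $0<\delta\le1/2$ there is $c>0$ with the following property. Let $f\in\mathbb R[X]$ have degree at most $d$, a root with modulus in $[\delta,1-\delta]$, and a root with modulus in $[1+\delta,1/\delta]$. Then*
$$\epsilon(f)\ge\frac{1+c}{\mathfrak M(f)} .$$

*Proof.* Otherwise, after rescaling, there are such polynomials $f_\nu$ with $\mathfrak M(f_\nu)=1$ and $\epsilon_\nu=\epsilon(f_\nu)\to1$. Write each $f_\nu$ as a product of $d$ complex factors $\beta X-\alpha$ with $\max(|\alpha|,|\beta|)=1$, allowing $\beta=0$.

Along a subsequence the factors converge. The limit $\phi$ is a real polynomial of measure $1$ with a root in each of the two annuli. After dividing it by a power of $X$, we can apply Remark 1 and Proposition 2. This gives a nonzero $q$ with $\gamma(q\phi)\ne0$.

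Since $\epsilon_\nu f_\nu$ covers, Proposition 1 gives
$$\log\epsilon_\nu\ge\frac{\gamma(\epsilon_\nu qf_\nu)^2}{2(1+d+\deg q)}.$$
The left side tends to $0$ and the right side to a positive number, a contradiction. $\diamondsuit$

### 4.3. Several outputs

For integer matrices, Theorem 1 restricts the spectrum. The Galois argument below is standard in the study of values of the Mahler measure; compare [2].

**Theorem 3.** *Let $F$ be a $p\times p$ matrix over $\mathbb Z[X]$ with $\det F\not\equiv0$. If $\epsilon(F)=\mathfrak M(F)^{-1/p}$, then every factor of $\det F$ that is irreducible over $\mathbb Q$ is one-sided.*

*Proof.* By Theorem 1, some nonzero integer multiple of $\mathfrak M(F)^{1/p}$ is an integer. Hence $\mathfrak M(F)$ is rational.

Let $\mathcal R$ be the multiset of roots of $\det F$ of modulus greater than $1$. Their product is real, and up to sign it equals $\mathfrak M(F)$ divided by the leading coefficient of $\det F$. So it is rational.

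A Galois automorphism therefore sends $\mathcal R$ to a submultiset of the roots with the same size and the same product. Any submultiset of that size other than $\mathcal R$ has a product of strictly smaller modulus. Thus $\mathcal R$ is Galois invariant, and each irreducible factor has either all or none of its roots in $\mathcal R$. $\diamondsuit$

### 4.4. Exact values in the two-sided case

We now compute $\epsilon(f)$ for a family that is not one-sided. The upper bound uses the extremal argument behind Bang's lemma [1].

**Theorem 4.** *Let $f\in\mathbb R[X]$ have degree $2s\geq2$, with $f_s>0$. Suppose that, for some $\rho>0$,*
$$f_{s+j}\rho^j=f_{s-j}\rho^{-j}\quad(1\le j\le s),\qquad\text{and}\qquad\sum_{j\ne s}|f_j|\le\tfrac12f_s .$$
*Put $\psi(z)=z^{-s}f(z)$. Then*
$$\epsilon(f)=\frac1{2\pi}\int_0^{2\pi}\frac{d\vartheta}{\psi(\rho e^{i\vartheta})}.$$
*For reciprocal $f$, that is for $\rho=1$, this is the mean of $1/|f|$ on the unit circle. For a quadratic with $f_0f_2>0$ and $|f_1|\ge2(|f_0|+|f_2|)$, it gives*
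$$\epsilon(f)=\frac1{\sqrt{f_1^2-4f_0f_2}}.\tag{9}$$

*Proof.* For $R>0$ we have
$$\sum_{j\ne0}|f_{s+j}|R^j=\sum_{j>0}|f_{s+j}|\rho^j\big((R/\rho)^j+(\rho/R)^j\big).$$
This increases with $|\log(R/\rho)|$, so it is at most $f_s/2$ for $R$ between $\rho$ and $1$. Hence $1/\psi=\sum_jw_jz^j$ converges absolutely on the corresponding closed annulus, and the integral in the statement equals $w_0$.

On $|z|=\rho$ we can write $\psi=f_s(1-g)$, where $g$ is real, has mean zero and satisfies $|g|\le1/2$. Since $1/(1-g)\le\frac43(1+g)$, we get
$$0<w_0\le\frac4{3f_s}.\tag{10}$$

*Upper bound.* Set the first $s$ and the last $s$ coordinates of $e$ equal to zero. On the remaining coordinates, $T_n$ acts by the $n\times n$ matrix $S=(f_{s+l-k})_{k,l}$.

Let $P=\operatorname{diag}(\rho^{-k})$. Then $H=PSP^{-1}$ is the symmetric Toeplitz matrix with positive symbol $\psi(\rho e^{i\vartheta})$, so it is positive definite. For $x\in\mathbb R^n$ and $\hat x=\sum_lx_le^{il\vartheta}$,
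$$2x_k-x^\top Hx=\frac1{2\pi}\int_0^{2\pi}\Big(2\operatorname{Re}(\hat xe^{-ik\vartheta})-\psi(\rho e^{i\vartheta})|\hat x|^2\Big)d\vartheta\le w_0 .$$
Maximizing over $x$ gives $(S^{-1})_{kk}=(H^{-1})_{kk}\le w_0$.

The matrix $Q=P^2S=PHP$ is symmetric and positive definite. Given $y\in\mathbb R^n$, choose $x$ minimizing $x^\top Qx$ on the discrete set $S^{-1}(y+\mathbb Z^n)$. Let $b$ be the $k$-th column of $S^{-1}$. Comparing $x$ with $x\pm b$ gives $2|x^\top Qb|\le b^\top Qb$. Since $Qb$ is a positive multiple of the $k$-th unit vector, this reads
$$2|x_k|\le b_k\le w_0 .$$
This holds for every $k$, so $\epsilon(f)\le w_0$.

*Lower bound.* Suppose that $\epsilon f$ covers for some $\epsilon<w_0$. Use the target that equals $1/2$ at one index and $0$ elsewhere, on longer and longer windows around that index. By compactness there is a sequence $(e_k)_{k\in\mathbb Z}$ with $|e_k|\le\epsilon/2$ such that
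$$m_k=2\sum_{j=-s}^sf_{s+j}e_{k+j}$$
is an odd integer for $k=0$ and an even integer otherwise.

By (10), $|m_k|\le\frac32f_s\epsilon<2$. Thus $m_0=\pm1$ and all other $m_k$ vanish. Inverting the convolution gives $2e_0=\sum_jw_jm_j=\pm w_0$. This contradicts $\epsilon<w_0$.

For (9), change the sign of $f$ if necessary and take $\rho=\sqrt{f_0/f_2}$. Then $\psi(\rho e^{i\vartheta})=f_1\pm2\sqrt{f_0f_2}\cos\vartheta$, and the integral is elementary. $\diamondsuit$

### 4.5. The threshold for left invertibility

Part (i) below is the criterion of [5], applied to its orbit of period at most two and with offsets allowed. Part (ii) is a converse.

**Theorem 5.** *Let $a$ be real algebraic with $|a|>1$, and put $v^*(a)=(|a|+1)(1-\epsilon(a))$.*

*(i) If $v<v^*(a)$, then system (2) is not ULI for any offset.*

*(ii) If $\mathcal U$ has two elements, $v>v^*(a)$ and $v\ge|a|+1/|a|$, then system (2) is ULI for some periodic offset.*

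*Consequently, $v^*(a)$ is the exact threshold for binary alphabets whenever*
$$\epsilon(a)\le\frac{|a|-1}{|a|(|a|+1)}.\tag{11}$$

*Proof.* Put $\eta=1-v/(|a|+1)$. Let $\bar u\pm v/2$ be two elements of $\mathcal U$, and put $c^*=\bar u/(1-a)$. For two trajectories, write $c=(x+x')/2$ and $z=x-x'$.

As long as the two inputs are $\bar u\pm v/2$ in some order, $c(k)-c^*$ is multiplied by $a$ at each step. The two outputs at time $k$ agree if
$$\big\|c(k)+\theta(k)-\tfrac12\big\|<\frac{1-|z(k)|}2 .\tag{12}$$
Conversely, if they agree, then $|z(k)|<1$ and (12) holds with $\le$.

(i) Here $\eta>\epsilon(a)$. Take $z(k)=(1-\eta)(-\operatorname{sgn}a)^k$, so that $z(k+1)-az(k)=\pm v$. For every $t$, the sequences $c^*+ta^k\pm z(k)/2$ are trajectories whose inputs differ at every step. By Definition 2, $t$ can be chosen so that (12) holds on an arbitrarily long initial interval. So the system is not ULI.

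(ii) If $\eta\le0$, the system is ULDI and any offset works. Otherwise choose $\eta'$ with $0<\eta<\eta'<\epsilon(a)$. There are $n$ and $\zeta_0,\dots,\zeta_{n-1}$ such that no $t$ satisfies
$$\|ta^k-\zeta_k\|\le\eta'/2\qquad(0\le k<n).\tag{13}$$
Put $\theta(k)=\frac12-c^*-\zeta_{k\bmod n}$. Choose $N>2n$ with $|a|^{2n-N}\le\eta'-\eta$.

Suppose that $u(m)\ne u'(m)$ and that the outputs agree on $[m,m+N]$. Then $|z|<1$ on this interval. If the inputs differ at a time $k$ with $m\le k\le m+N-2$, then $|z(k+1)|>v-|a|\ge1/|a|$. Equal inputs at time $k+1$ would give $|z(k+2)|>1$. By induction, the inputs differ at all times $m\le k<m+N$.

At these times $|z(k+1)-az(k)|=v$. Since $v$ exceeds both $|z(k+1)|$ and $|az(k)|$, we have
$$|z(k+1)|+|a|\,|z(k)|=v .$$
Thus $\Delta_k=|z(k)|-(1-\eta)$ satisfies $\Delta_{k+1}=-|a|\Delta_k$. From $|\Delta_{m+N}|<1$ we get $|\Delta_k|\le\eta'-\eta$ for $m\le k\le m+2n$.

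Let $m'$ be the first multiple of $n$ with $m'\ge m$, and put $t=c(m')-c^*$. The weak form of (12) at the times $m',\dots,m'+n-1$ gives (13), a contradiction.

Finally, (11) is equivalent to $v^*(a)\ge|a|+1/|a|$. $\diamondsuit$

**Remark 2.** There are only finitely many algebraic numbers of bounded degree and bounded Mahler measure. By (1), condition (11) therefore holds for all but finitely many $a$ of bounded degree in any compact subset of $\{|a|>1\}$. $\diamondsuit$

## 5. Examples

**Example 1.** The conjecture holds for every nonzero rational number. It also holds for $\sqrt[3]2$ and $3+\sqrt2$, giving $\epsilon(\sqrt[3]2)=1/2$ and $\epsilon(3+\sqrt2)=1/7$.

It fails for every Salem number and every irrational Pisot number. It also fails for every real algebraic unit other than $\pm1$, since the product of the conjugates has modulus $1$.

The failure is effective. For the golden ratio, $1/\mathfrak M=0.61803\ldots$ Take $F=0.619\,(X^2-X-1)$ and $q=1$. The left side of (4) is less than $0.0016$ and the right side is greater than $0.0019$. So $F$ does not cover, and $\epsilon>0.619$. $\diamondsuit$

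**Example 2.** The primitive polynomial $(X^2+2)(2X-1)=2X^3-X^2+4X-2$ has measure $4$, and both of its factors are one-sided. It has a coefficient equal to $4$, so the test $q=1$ in Theorem 1 gives no information. Nevertheless $\epsilon>1/4$ by Theorem 2. The necessary condition of Theorem 3 is therefore not sufficient. $\diamondsuit$

**Example 3.** Let $A\in GL_p(\mathbb Z)$ and $F=XI-A$. Then $\epsilon(F)$ is the least $\epsilon$ such that every finite sequence of closed axis-parallel cubes of side $\epsilon$ in $\mathbb R^p/\mathbb Z^p$ is visited, at consecutive times, by an orbit of $A$.

If $A$ has an eigenvalue off the unit circle, its minimal polynomial is not one-sided, because the eigenvalue is a unit. Theorem 3 then gives $\epsilon(F)>\mathfrak M(F)^{-1/p}$. Thus no toral automorphism of positive entropy attains the volume bound. $\diamondsuit$

**Example 4.** Let $a=(13+\sqrt{153})/4=6.3423\ldots$, a root of $2X^2-13X+2$. By (9),
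$$\epsilon(a)=\frac1{\sqrt{153}}=0.08084\ldots,\qquad\text{whereas}\qquad\frac1{\mathfrak M(a)}=0.07883\ldots$$
Condition (11) holds. The ULDI test requires $v\ge7.3423\ldots$, while the exact threshold with offsets is $v^*(a)=6.7487\ldots$

The conjectured value of $\epsilon(a)$ would have put the threshold at $6.7634\ldots$ It would thus have implied that no offset makes the alphabet $\{0,\,6.755\}$ invertible. Theorem 5 shows that a periodic offset does. $\diamondsuit$

## 6. Conclusions

The reciprocal of the Mahler measure is the density constant exactly for one-sided polynomials. This decides the Dubbini–Monge conjecture in every instance. Under condition (11), the density constant also gives the exact amount by which a periodic offset can improve on the ULDI test for binary inputs.

Several questions are not settled here. We have no formula for $\epsilon(f)$ for a general two-sided polynomial. For several outputs, Theorem 1 gives a criterion for equality and Theorem 3 a necessary spectral condition, but we do not classify the matrices satisfying the criterion. For constant matrices, that classification is Hajós's theorem. Finally, Theorem 5 does not decide invertibility above the threshold for a prescribed offset such as $\theta=0$.

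## 7. Notations

1. $\theta$, $\mathcal U$: the quantizer offset and the input alphabet in (2).
2. $v$: the least distance between two input symbols.
3. $\|\cdot\|$: the distance to the nearest integer.
4. $\epsilon(a)$, $\epsilon(F)$: the density constants (Definitions 2 and 4).
5. $\mathfrak M$: the Mahler measure (Definition 3), with $\mathfrak M(F)=\mathfrak M(\det F)$.
6. $T_n$: the convolution map associated with $F$ (Section 3).
7. $D_n$: the number $\det(T_nT_n^\top)^{1/2}$ (Lemma 2).
8. $\gamma(r)$: the Fourier transform of the unit cube at the coefficient vector of $r$, equation (3).
9. $v^*(a)$: the threshold $(|a|+1)(1-\epsilon(a))$ (Theorem 5).
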